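\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fc}{f^*_{\mathrm{cvx}}}

\title{Additive Approximation and Exact Repair for Linearly Coupled $M$-Convex Functions via Mixed-Integer Relaxation and Cycle Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sum of $N$ $M$-convex functions coupled by $m$ linear equations $\sum_iA_ix_i=b$, Maggiar and Candogan construct an integer point that costs at most the convex-relaxation value and has coupling residual at most $m\max_i\|A_i\|_\infty$. We keep their cost guarantee and bring the residual within $\varepsilon\max_i\|A_i\|_\infty$ of the best possible for the instance, for any $\varepsilon>0$. When the problem is feasible, we also obtain residual at most $\varepsilon\max_i\|A_i\|_\infty$ at no more than the integer optimum. The running time is a function of $m$ and $\varepsilon$ times a fixed polynomial, with no restriction on the dimension or domain size of the agents. For integer coupling matrices we remove the residual entirely, by a repair step that is linear in $N$ and returns an exact optimum. The repair rests on a proximity bound whose exponent in the coefficient size is optimal for agents of bounded dimension.
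\end{abstract}

\section{Introduction}

A single $M$-convex function can be minimized in polynomial time \citep{murota2003}, but one linear side constraint already makes the problem NP-hard. We consider
\begin{align}
\min\Big\{\sum_{i=1}^Nf_i(x_i):\ \sum_{i=1}^NA_ix_i=b,\quad x_i\in\X_i\subset\Z^n\Big\},\label{eq:problem}
\end{align}
where agent $i$ has an $M$-convex cost $f_i$ with bounded domain $\X_i$ and a rational $m\times n$ matrix $A_i$.

Let $E$ be the set of all $Nn$ coordinates. Write $F(x):=\sum_if_i(x_i)$, $\X:=\prod_i\X_i$ and $A:=[A_1\cdots A_N]$, and let $w_e$ be column $e$ of $A$. We write $\chi_e$ for a unit vector and $x(C):=\sum_{e\in C}x_e$. The size of the coupling is measured by
\[
a_p:=\max_{i,k}\|\text{row $k$ of }A_i\|_p,\qquad
\Delta:=\max_e\|w_e\|_\infty,\qquad
L:=\max_{i,u,v}\|A_i(\chi_u-\chi_v)\|_\infty .
\]
Thus $a:=a_1=\max_i\|A_i\|_\infty$ is the largest absolute row sum, $\Delta\le a_p\le a$, and $L\le\min\{a,2\Delta\}$. We assume $L>0$, since otherwise $Ax$ is constant on $\X$.

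Let $F^{**}$ be the lower convex envelope of $F$. We assume that $\fc:=\min\{F^{**}(x):Ax=b\}$ is finite. With $\res(x):=\|Ax-b\|_\infty$, define
\[
\OPT(\varrho):=\min\{F(x):x\in\X,\ \res(x)\le\varrho\},\qquad
\varrho^*:=\min\{\res(x):x\in\X,\ F(x)\le\fc\}.
\]
The value of~\eqref{eq:problem} is $\OPT(0)$, which is $+\infty$ when the problem is infeasible.

The main theorem of \citet[Thm.~2]{mc2026} produces $\bar x\in\X$ with
\begin{align}
F(\bar x)\le\fc,\qquad\res(\bar x)\le ma.\label{eq:source}
\end{align}
This bound is the same whether or not the instance forces any residual. Their paper also leaves open the cost of repairing $\bar x$ when the coupling has to hold exactly. We address both points.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Arbitrarily small excess residual} (Theorem~\ref{thm:main}, Corollary~\ref{cor:best}). For any $\varepsilon>0$ and any finite $p$, we replace~\eqref{eq:source} by
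\[
F(\bar x)\le\fc,\qquad\res(\bar x)\le\varrho^*+\varepsilon a_p .
\]
For a feasible instance we can instead obtain $F(\bar x)\le\OPT(0)$ and $\res(\bar x)\le\varepsilon a_p$. The time is $g(m,\varepsilon,p)$ times a fixed polynomial. The function $g$ does not depend on $N$, $n$, the domains or the coefficients.
\item \textbf{Exact repair} (Theorem~\ref{thm:repair}). For a feasible instance with integer matrices and fixed $m$, an exact optimum lies within $O(\min\{n,a\}\,L^m\log^2(2L))$ exchanges of a rounded relaxation optimum. It can be found with additional work linear in $N$.
\item \textbf{Lower bounds} (Section~\ref{sec:lower}). The guarantee~\eqref{eq:source} is reached in time polynomial in $m$, and ours is not. This cannot be avoided unless $\mathrm P=\mathrm{NP}$. A superpolynomial dependence on $1/\varepsilon$ and the factor $L^m$ are also necessary.
\end{enumerate}

\paragraph{Motivating Example}
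\begin{example}[Weighted placement]\label{ex:placement}
In the inventory model tested by \citet{mc2026}, products are routed to $m=n$ regions and $A_i=s_iI$, where $s_i>0$ is the size of one unit of product $i$. Their guarantee lets a region miss its capacity by $(m-1)\max_is_i$. If an exact placement exists, Theorem~\ref{thm:main} finds a placement that is at least as cheap as the best one and misses each capacity by at most $\varepsilon\max_is_i$. This holds for nonseparable $M$-convex costs and for quantities of any size.
\end{example}

\subsection{Background}

\subsubsection{$M$-Convexity}\label{sec:background}

A proper function $f$ on the integer lattice is \emph{$M$-convex} if, whenever $x,y\in\operatorname{dom}f$ and $x_u>y_u$, some $v$ with $x_v<y_v$ satisfies
\[
f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\le f(x)+f(y).
\]
The coordinate sum is then constant on $\operatorname{dom}f$. The direct sum $F$ is $M$-convex on $\Z^E$. We use the following standard facts.

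\begin{lemma}[\citealp{edmonds1970,murota2003,fujishige2005}]\label{lem:facts}
Let $f$ be $M$-convex with bounded domain.
\begin{enumerate}
\item[(a)] $f^{**}$ is polyhedral and equals $f$ at integer points. For every vector $c$, the minimizers of $f^{**}(x)-c^\top x$ form an integral base polytope.
\item[(b)] Nonempty faces of an integral base polytope, and its nonempty intersections with integer boxes, are integral base polytopes.
\item[(c)] The affine hull of a base polytope is a translate of $\{d:d(D)=0\ \forall D\in\mathcal D\}$ for some partition $\mathcal D$ of the coordinates.
\item[(d)] The intersection of two integral base polytopes has integer vertices.
\end{enumerate}
\end{lemma}

\paragraph{Splitting into units.} Given an integer box $[x^-,x^+]$ that meets $\X$, replace coordinate $e$ by $x^+_e-x^-_e$ \emph{units}. For a set $B$ of units, let $x_B$ be $x^-$ plus the vector of unit counts of $B$, and put $\omega(B):=F(x_B)$. Call $B$ a \emph{base} if $\omega(B)<\infty$. Then $\omega$ is a valuated matroid: for bases $B,B'$ and $u\in B\setminus B'$, some $v\in B'\setminus B$ has
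\begin{align}
\omega(B-u+v)+\omega(B'+u-v)\le\omega(B)+\omega(B').\label{eq:exchange}
\end{align}
Indeed, if $B'\setminus B$ contains a unit of the same coordinate as $u$, that unit gives equality. Otherwise $x_B$ exceeds $x_{B'}$ in this coordinate, and the definition applies. Adding a linear term to $\omega$ preserves~\eqref{eq:exchange}.

\subsubsection{Rounding and Proximity Under Few Linear Constraints}

On the worst-case side, discrepancy methods round fractional matroid bases with bounded violation \citep{bn2016,blrt2026}, and the Koml\'os bound is now known for unconstrained signings \citep{gfl2026}. Results of this kind bound the error uniformly over a class of instances. Corollary~\ref{cor:best} matches any such bound on $\varrho^*$ up to $\varepsilon a_p$, and does better whenever the instance allows.

On the approximation side, the closest work is that of \citet{brinkop2026}. For linear integer programs with $m$ rows and box constraints, they attain the optimal cost with violation $\varepsilon\Delta$ in time $g(m,\varepsilon)$ times a polynomial. In their extensions to block-structured programs the objective is linear and $g$ depends on the block dimension. Moreover, either each block has boundedly many solutions or its local constraints may be violated. We borrow their idea of grouping similar blocks and requiring only group totals to be integers. Our blocks have nonseparable costs given by an oracle, unbounded dimension, and domains that are respected exactly. The step that permits this is Lemma~\ref{lem:round}, which extends the face-dimension argument of \citet{gz2010}.

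On the exact side, \citet{ew2020} use the Steinitz lemma to prove the proximity bound $m(2m\Delta+1)^m$ for linear integer programs. \citet{cehrw2021} prove proximity to the convexified relaxation of block-structured linear programs. For matroid bases without costs, \citet{erw2024} obtain $(2m\Delta)^{13m}$ by exchanging sets of elements with equal columns. Our proximity proof uses that idea together with the Steinitz argument. \citet{lox2026} treat linear costs under a different kind of constraint, a set of forbidden group labels.

\section{Two-Stage Algorithm and Main Result}

\subsection{Overview}

The input includes rational numbers $\varrho\ge0$ and $\varepsilon\in(0,1]$ and an integer $p\ge1$.
\begin{enumerate}
\item \textbf{Mixed-integer relaxation (Stage 1).} Partition $E$ into boundedly many classes, and solve the convex relaxation with every class total required to be an integer.
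\item \textbf{Cycle rounding (Stage 2).} Round the result without raising the cost or changing a class total.
\end{enumerate}
The rounding error is a combination of at most $m$ cycles through the classes. The classes are designed so that every such cycle has a small image under $A$.

\subsection{Stage 1: Mixed-Integer Relaxation}\label{sec:stage1}

Set
\begin{align}
\ell:=\min\big\{n,\lceil m(4m/\varepsilon)^p\rceil\big\},\qquad h:=\frac{\varepsilon\Delta}{2m\ell}.\label{eq:parameters}
\end{align}
Order each agent's coordinates by nonincreasing $\|w_e\|_\infty$, breaking ties by index. Call the first $\ell$ \emph{leading} and the others \emph{trailing}. If $e$ is trailing, then $\ell\|w_e\|_\infty^p$ is at most the sum of the $p$th powers of the absolute entries of its agent's matrix. That sum is at most $ma_p^p$. Hence
\begin{align}
\|w_e\|_\infty\le\frac{\varepsilon a_p}{4m}\qquad\text{for every trailing }e.\label{eq:trailing}
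\end{align}

The \emph{profile} of an agent is the ordered list of the vectors $\lfloor w_e/h\rfloor$ over its leading coordinates. For each profile that occurs and each $j\le\ell$, one class collects the $j$th coordinates of all agents with that profile. If $\ell<n$, one more class collects all their trailing coordinates. The resulting \emph{profile partition} has at most
\begin{align}
K:=(\ell+1)\,(4m\ell/\varepsilon+2)^{m\ell}\label{eq:K}
\end{align}
classes.

For any partition $\mathcal C$ of $E$, consider
\begin{align}
\min\big\{F^{**}(x):\ x\in\conv(\X),\quad\res(x)\le\varrho,\quad x(C)\in\Z\ \ \forall C\in\mathcal C\big\}.\label{eq:mixed}
\end{align}
Every $x\in\X$ with $\res(x)\le\varrho$ is feasible for~\eqref{eq:mixed} and has objective value $F(x)$.

\begin{proposition}[Solving the relaxation]\label{prop:stage1}
In time $|\mathcal C|^{O(|\mathcal C|)}$ times a polynomial in the input length, one can either certify that~\eqref{eq:mixed} is infeasible or find a feasible $x$ with $F^{**}(x)\le\OPT(\varrho)$.
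\end{proposition}
\begin{proof}
See Appendix~\ref{app:oracle}, which also fixes the input model.
\end{proof}

\subsection{Stage 2: Cycle Rounding}

\subsubsection{Rounding with Fixed Class Totals}

A \emph{class cycle} of a partition $\mathcal C$ is a vector $g=\sum_{j=1}^k(\chi_{u_j}-\chi_{v_j})$ with the following properties. The coordinates $u_j,v_j$ lie in one class $C_j$. The classes $C_1,\dots,C_k$ are distinct. The coordinates $v_j$ and $u_{j+1}$ belong to the same agent, with indices taken modulo $k$.

\begin{lemma}[Cycle rounding]\label{lem:round}
Let $x\in\conv(\X)$ satisfy $x(C)\in\Z$ for all $C\in\mathcal C$, and let $c\in\partial F^{**}(x)$. There is a point $\bar x\in\X$ that minimizes $F(y)-c^\top y$ and satisfies
\[
F(\bar x)\le F^{**}(x),\qquad A\bar x-Ax=\sum_{t=1}^{m'}\alpha_tAg_t,
\]
where $m'\le m$, $|\alpha_t|\le1$, and each $g_t$ is a class cycle. For rational data, $\bar x$ can be computed in polynomial time.
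\end{lemma}

\begin{proof}
\emph{Step 1: A face of small dimension.} Let $G$ be the set of minimizers of $F^{**}(y)-c^\top y$ that lie in the box $[\lfloor x\rfloor,\lceil x\rceil]$. It contains $x$, and by Lemma~\ref{lem:facts} it is a product of integral base polytopes, one per agent. Let $x'$ be an optimal vertex of
\begin{align}
\min\{c^\top y:\ y\in G,\quad Ay=Ax,\quad y(C)=x(C)\ \forall C\in\mathcal C\}.\label{eq:vertex}
\end{align}
Let $G'$ be the face of $G$ that has $x'$ in its relative interior. It is again such a product, so its partition $\mathcal D$ from Lemma~\ref{lem:facts}(c) refines the partition into agents. Put
\[
Z:=\{d\in\R^E:\ d(D)=0\ \forall D\in\mathcal D,\quad d(C)=0\ \forall C\in\mathcal C\}.
\]
If $d\in Z$ and $Ad=0$, then $x'\pm\eta d$ is feasible for~\eqref{eq:vertex} for small $\eta>0$, so $d=0$. Thus $A$ is injective on $Z$, and $m':=\dim Z\le m$.

\emph{Step 2: An integer point.} The points of the box with class totals $x(C)$ form an integral base polytope, namely a translated product of hypersimplices. Its intersection with $G'$ contains $x'$ and has integer vertices by Lemma~\ref{lem:facts}(d). Let $\bar x$ be a vertex of this intersection that minimizes $c^\top y$. Then $c^\top\bar x\le c^\top x'\le c^\top x$. Since $F^{**}(y)-c^\top y$ is constant on $G$, we get $F(\bar x)=F^{**}(\bar x)\le F^{**}(x)$.

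\emph{Step 3: The error.} Form the bipartite multigraph on $\mathcal C\sqcup\mathcal D$ in which each $e\in E$ is an edge joining the two sets that contain it. The space $Z$ consists of the edge weightings with zero sum at every node. Fix a spanning forest. Its fundamental cycles, with alternating signs, form a basis $g_1,\dots,g_{m'}$ of $Z$. Each is a simple cycle and each $D\in\mathcal D$ lies within one agent, so each $g_t$ is a class cycle.

Write $\bar x-x'\in Z$ as $\sum_t\alpha_tg_t$. Up to sign, $\alpha_t$ is the entry of $\bar x-x'$ on the non-forest edge of $g_t$. Both points lie in the box, so $|\alpha_t|\le1$. Since $Ax'=Ax$, the identity follows. The computation is described in Appendix~\ref{app:oracle}.
\end{proof}

\begin{remark}[One class per agent]\label{rem:plain}
Let $x^*$ attain $\fc$, and let $\lambda^*$ be an optimal multiplier, so that $A^\top\lambda^*\in\partial F^{**}(x^*)$. Such a pair is computable in polynomial time \citep[Thm.~3]{mc2026}. If the classes are the agents, the class totals are automatically integers and every class cycle is a single exchange. The lemma then gives a minimizer $x^\circ$ of $F(y)-\lambda^{*\top}Ay$ with $F(x^\circ)\le\fc$ and $\res(x^\circ)\le mL$. In particular, $\varrho^*\le mL\le2m\Delta$.
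\end{remark}

\begin{proposition}[Class cycles have small images]\label{prop:cycles}
Every class cycle $g$ of the profile partition satisfies $\|Ag\|_\infty\le\varepsilon a_p/m$. If $\ell=n$, then $\|Ag\|_\infty\le\varepsilon\Delta/m$.
\end{proposition}
\begin{proof}
Consecutive classes of $g$ meet a common agent, so all its classes belong to one profile. Hence $g$ visits at most $\ell$ leading classes and at most one trailing class. In a leading class, $\|w_{u_j}-w_{v_j}\|_\infty\le h$. In the trailing class, the difference is at most $\varepsilon a_p/(2m)$ by~\eqref{eq:trailing}. Both claims follow from $\ell h=\varepsilon\Delta/(2m)$ and $\Delta\le a_p$.
\end{proof}

Grouping individual columns by their rounded values would not give this bound. A cycle could then visit every cell of the grid, and refining the grid would only lengthen it. Profiles confine a cycle to $\ell+1$ classes, however small $h$ is. The trailing class contributes only once, however many coordinates it has, and this removes the dependence on $n$.

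\subsubsection{Main Theorem}

\begin{theorem}[Main result]\label{thm:main}
The two-stage algorithm either correctly reports that $\OPT(\varrho)=+\infty$ or returns $\bar x\in\X$ with
\begin{align}
\sum_{i=1}^Nf_i(\bar x_i)&\le\OPT(\varrho),\label{eq:cost}\\
\Big\|\sum_{i=1}^NA_i\bar x_i-b\Big\|_\infty&\le\varrho+\varepsilon a_p\le\varrho+\varepsilon\max_i\|A_i\|_\infty.\label{eq:residual}
\end{align}
It runs in time $K^{O(K)}$ times a polynomial in the input length, and $K$ is bounded by a function of $m$, $\varepsilon$ and $p$. If one takes $\ell:=n$ in~\eqref{eq:parameters}, the residual is at most $\varrho+\varepsilon\Delta$, and $K$ depends only on $m$, $n$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:stage1} to the profile partition. If~\eqref{eq:mixed} is infeasible, then $\OPT(\varrho)=+\infty$. Otherwise round the returned point $x$ by Lemma~\ref{lem:round}. Then $F(\bar x)\le F^{**}(x)\le\OPT(\varrho)$. Also $\res(\bar x)\le\varrho+\sum_{t\le m'}\|Ag_t\|_\infty$, and Proposition~\ref{prop:cycles} bounds each of the at most $m$ terms. The bound on $K$ follows from~\eqref{eq:parameters} and~\eqref{eq:K}.
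\end{proof}

\begin{corollary}[Near-optimal residual at the relaxation value]\label{cor:best}
In time $g(m,\varepsilon,p)$ times a polynomial, one can compute $\bar x\in\X$ with $F(\bar x)\le\fc$ and $\res(\bar x)\le\min\{\varrho^*+\varepsilon a_p,\ mL\}$.
\end{corollary}
\begin{proof}
Run the algorithm with accuracy $\varepsilon/2$ and $\varrho=j\varepsilon\Delta/2$ for $j=0,1,\dots$, and stop at the first output of cost at most $\fc$. By~\eqref{eq:cost}, this happens at the latest for the first $\varrho\ge\varrho^*$. The output therefore has residual at most $\varrho^*+\varepsilon\Delta/2+\varepsilon a_p/2$. There are $O(m/\varepsilon)$ runs by Remark~\ref{rem:plain}. Return this point or $x^\circ$, whichever has the smaller residual.
\end{proof}

For $p=1$, the factor $K^{O(K)}$ is doubly exponential in a polynomial of $m/\varepsilon$. Only profiles that occur count, however. In Example~\ref{ex:placement} with $\ell=n$ there are $O(m^3/\varepsilon)$ classes, so the factor is singly exponential. A singly exponential factor is also available for arbitrary matrices, at the price of a pseudopolynomial term.

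\begin{corollary}[Singly exponential variant]\label{cor:single}
Suppose $\|x_i\|_1\le U$ on every $\X_i$. The guarantees~\eqref{eq:cost} and~\eqref{eq:residual} can be obtained in time $(\ell+1)^{O(\ell)}(2NU/\varepsilon)^{O(m)}$ times a polynomial.
\end{corollary}
\begin{proof}
Give each agent its own classes: one for each leading coordinate, and one for all trailing coordinates. A class cycle then stays within one agent, and singleton classes contribute nothing to it. So $\|Ag\|_\infty\le\varepsilon a_p/(2m)$.

Let $\eta:=\varepsilon\Delta/(4N)$. For each agent $i$ and each $t\in2\eta\Z^m$ with $\|t\|_\infty\le U\Delta+\eta$, apply Proposition~\ref{prop:stage1} to agent $i$ alone, with target $t$ and tolerance $\eta$. This gives a point $x_i(t)$ or discards $t$. By dynamic programming over partial sums, minimize $\sum_if_i^{**}(x_i(t_i))$ subject to $\|\sum_it_i-b\|_\infty\le\varrho+N\eta$. There are $(2NU/\varepsilon)^{O(m)}$ states.

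If $z$ attains $\OPT(\varrho)$, the grid points nearest to the vectors $A_iz_i$ are a feasible choice of value at most $F(z)$. So if there is no feasible choice, then $\OPT(\varrho)=+\infty$. Otherwise the selected point $x$ has $F^{**}(x)\le\OPT(\varrho)$ and $\res(x)\le\varrho+2N\eta=\varrho+\varepsilon\Delta/2$. Lemma~\ref{lem:round} adds at most $\varepsilon a_p/2$ to the residual.
\end{proof}

\section{Integer Coupling Matrices}\label{sec:integer}

\subsection{Motivation}

In this section $A$ and $b$ are integral. Theorem~\ref{thm:main} with $\varrho=0$ and $\varepsilon<1/a$ then solves~\eqref{eq:problem} exactly. It does not say how far the optimum is from the relaxation, in distance or in cost, and it is centralized. We show that the point $x^\circ$ of Remark~\ref{rem:plain} can be repaired locally.

\subsection{Proximity Bound and Exact Repair}

Let $\tau$ be the largest number of distinct columns in a single $A_i$, and set $H:=(2mL+1)^m$. Each $A_i$ has at most $ma$ nonzero entries, so $\tau\le\min\{n,ma+1\}$.

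\begin{proposition}[Proximity bound]\label{prop:proximity}
Let $x^\circ\in\X$ minimize $F(y)-\lambda^\top Ay$ for some $\lambda$, and let $b'\in A\X$. Some minimizer $z$ of $F$ over $\{x\in\X:Ax=b'\}$ satisfies
\[
\tfrac12\|z-x^\circ\|_1\le\frac{3H}{L}\,\|Ax^\circ-b'\|_\infty+168\,\tau m^2H\log_2^2H .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proximity}.
\end{proof}

\begin{theorem}[Exact repair]\label{thm:repair}
Let $x^\circ$ be as in Remark~\ref{rem:plain}, and put $R:=\lceil174\,\tau m^2H\log_2^2H\rceil$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:problem} is feasible, it has an optimal solution $z$ with $\frac12\|z-x^\circ\|_1\le R$. In particular, at most $R$ agents change, and
\[
\fc\le\OPT(0)\le\fc+RC_f,
\]
where $C_f$ is the largest change of any $f_i$ under one exchange within $\X_i$.
\item[(b)] Given $x^\circ$ and $\fc$, one can solve~\eqref{eq:problem} or certify its infeasibility with
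\[
N\cdot(2m\tau L)^{O(m(m+\tau))}\cdot n^{O(1)}
\]
evaluations of the $f_i$ and arithmetic operations. The same computation finds a point of cost at most $\fc$ and residual exactly $\varrho^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $b'\in A\X$ and $\|b'-b\|_\infty\le mL$, then $\|Ax^\circ-b'\|_\infty\le2mL$. Proposition~\ref{prop:proximity} therefore gives an optimum $z$ for $b'$ with $\frac12\|z-x^\circ\|_1\le R$. By the exchange axiom, $z$ is reached from $x^\circ$ by at most $R$ exchanges within $\X$. Taking $b'=b$ and using $F(x^\circ)\le\fc$ proves (a).

For (b), each agent groups its coordinates by column. It lists the at most $(2R+1)^\tau$ vectors of group totals within $\ell_\infty$-distance $R$ of those of $x_i^\circ$. For each vector it minimizes $f_i$ subject to these totals and to $\|x_i-x_i^\circ\|_\infty\le R$. After splitting the box into $2nR$ units, this is the minimization of a valuated matroid over the bases of a partition matroid, which takes time polynomial in $nR$ \citep{murota1996}. The agents do this independently, and the totals determine $A_ix_i$.

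A shortest-path computation then chooses one table entry per agent. Its state after agent $i$ is $\sum_{i'\le i}A_{i'}(x_{i'}-x^\circ_{i'})$, restricted to $\Z^m\cap[-RL,RL]^m$. Every $z$ above respects this restriction, so we obtain an optimum for every attainable $b'$ within $mL$ of $b$. Since $\varrho^*\le mL$, this answers both questions. There are at most $N(2R+1)^\tau(2RL+1)^m$ transitions, which gives the stated count.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A variable $t\in\{0,\dots,q\}$ with linear cost and column $w$ is an agent with $n=2$, domain $\{(t,q-t)\}$ and matrix $[\,w\ \ 0\,]$. Subset sum therefore rules out $\varepsilon=0$ in Theorem~\ref{thm:main}, even for $m=1$, unless $\mathrm P=\mathrm{NP}$. Exact cover gives instances with $a=1$ and integer residuals, which the algorithm decides with $\varepsilon=1/2$. This rules out a polynomial dependence on $m$ under the same assumption. The next construction follows \citet{dks2024}.

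\begin{proposition}[Dependence on $\varepsilon$]
Any deterministic value-oracle algorithm with the guarantee of Theorem~\ref{thm:main} for $p=1$ needs $2^{\Omega(\varepsilon^{-1/2})}$ queries on some instance with $N=m=1$ and $n=\varepsilon^{-1/2}$, whenever this $n$ is a large even integer.
\end{proposition}
\begin{proof}
Let $A=(1,2,\dots,n)$ and $\varrho=0$, so $\varepsilon a<1$. Let $b$ be the most frequent sum of an $(n/2)$-subset, and let $\mathcal F$ be the family of $(n/2)$-subsets with this sum. Then $|\mathcal F|\ge\binom{n}{n/2}/n^2$. No two members differ by one exchange, so deleting any of them from the uniform matroid leaves a sparse paving matroid. Take $f$ to be the indicator of its bases. If all of $\mathcal F$ is deleted, the algorithm must report infeasibility. If it has not queried some member of $\mathcal F$, it gives the same answer, wrongly, when that member is restored.
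\end{proof}

\begin{example}[The factor $L^m$]
For an integer $L\ge2$, take the standard chain $t_k=Lt_{k-1}$, $k=1,\dots,m$, with $0\le t_k\le L^m-1$ and cost $-t_m$. Here $n=\tau=2$, $a=L$ and $C_f=1$. The only integer solution is $t=0$, while every point of cost at most $\fc$ has $t_m=L^m-1$. Both the repair distance and $\OPT(0)-\fc$ are therefore at least $L^m-1$. For fixed $m$, Theorem~\ref{thm:repair}(a) is tight up to a factor $O(\tau\log^2L)$.
\end{example}

\section{Conclusion}

For a fixed number of coupling constraints, the residual in~\eqref{eq:source} can be brought arbitrarily close to the best possible in polynomial time, with the same cost guarantee. For a feasible instance with integer matrices it can be removed by changing a number of agents that does not depend on $N$.

These results are theoretical, and their dependence on $m$ is too large for direct use. Three questions are not settled here. The first is whether $a_p$ in Theorem~\ref{thm:main} can be replaced by $\Delta$ with $g$ independent of $n$. The second is whether $g$ can be made singly exponential without the pseudopolynomial term of Corollary~\ref{cor:single}. The third is whether the factor $\tau$ in Proposition~\ref{prop:proximity} is needed.

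\appendix

\section{Value-Oracle Implementation}\label{app:oracle}

We use the input model of \citet[App.~B]{mc2026}. Each $f_i$ is given by a value oracle and a point of its domain. The input also contains a common denominator $d_0$ of the finite values, and bounds on the values and the domains, all in binary. Time counts oracle calls and arithmetic operations. We rely on three known results.
\begin{enumerate}
\item[(i)] An $M$-convex function plus a rational linear function can be minimized in polynomial time \citep{tamura2005}.
\item[(ii)] For well-described polyhedra, strong optimization and strong separation are polynomially equivalent. Either one yields the affine hull and, for polytopes, optimal vertices \citep[Ch.~6]{gls1988}.
\item[(iii)] Given a strong separation oracle for a well-described polytope in $\R^k$, one can find an integer point in it, or certify that none exists, in time $k^{O(k)}$ times a polynomial (\citealp{kannan1987}; for the oracle model, \citealp[Ch.~7]{dadush2012}).
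\end{enumerate}
The epigraph $\mathcal E$ of $F^{**}$ is the convex hull of the points $(v,F(v))$, $v\in\X$, plus a vertical ray, so it is well described. Minimizing $c^\top x+\beta t$ over $\mathcal E$ is unbounded if $\beta<0$. If $\beta\ge0$, it is an instance of (i), applied to the indicator of $\X$ when $\beta=0$. By (ii), $\mathcal E$ has a polynomial separation oracle. The same then holds for its intersections with explicit polyhedra and for their linear images.

\paragraph{Proof of Proposition~\ref{prop:stage1}.} For $\Gamma\in d_0^{-1}\Z$, apply (iii) to
\[
\big\{(x(C))_{C\in\mathcal C}:\ F^{**}(x)\le\Gamma,\ \res(x)\le\varrho\big\}\subset\R^{\mathcal C}.
\]
Binary search between the bounds on $F$ finds the least $\Gamma$ for which this polytope has an integer point, or shows that~\eqref{eq:mixed} is infeasible. If $\OPT(\varrho)$ is finite, it lies in $d_0^{-1}\Z$, so $\Gamma\le\OPT(\varrho)$. A preimage $x$ of the integer point is found by (ii).\qed

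\paragraph{Computation in Lemma~\ref{lem:round}.} A subgradient is obtained by maximizing $c^\top x-s$ subject to $s\ge c^\top v-F(v)$ for all $v\in\X$, where separation is (i). The polytope $G$ is a projection of the intersection of $\mathcal E$ with a hyperplane and a box, so (ii) gives $x'$. The affine hull of $G'$ equals that of $G\cap(2x'-G)$, which (ii) computes. A final application of (ii) gives $\bar x$.

\section{Proof of the Proximity Bound}\label{app:proximity}

Among the minimizers of $F$ over $\{x\in\X:Ax=b'\}$, let $z$ be closest to $x^\circ$ in $\ell_1$. Put $r:=\frac12\|z-x^\circ\|_1$ and $\kappa:=\|Ax^\circ-b'\|_\infty/L$. We construct a list of exchanges from $z$ toward $x^\circ$ such that every sublist can be carried out without raising the Lagrangian cost. If $r$ were too large, some sublist would also preserve the coupling.

\paragraph{Setup.} Split the box between $z$ and $x^\circ$ into units, as in Section~\ref{sec:background}. The points $z$ and $x^\circ$ correspond to disjoint bases $P$ and $Q$, each of size $r$. Units inherit their columns, and $w(B):=\sum_{u\in B}w_u$. Let $P^i,Q^i$ be the units of agent $i$, so $|P^i|=|Q^i|$.

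Let $\omega(B)$ be $F(x_B)-\lambda^\top Ax_B$ plus a small generic linear term that is positive on $P$ and negative on $Q$. Then $\omega$ is a sum over agents, is injective on bases, and has $Q$ as its unique minimizer. If the term is small enough, the choice of $z$ implies
\begin{align}
\text{no base $B$ has both }\omega(B)<\omega(P)\text{ and }w(B)=w(P).\label{eq:minimal}
\end{align}

List the distinct columns of $A_i$ as $\gamma_{i1},\dots,\gamma_{i\tau}$, repeating one if there are fewer. Partition $P$ into $P_1,\dots,P_\tau$ so that the units in $P_j\cap P^i$ have column $\gamma_{ij}$. A \emph{token} is a pair $t=(j,q)$ with $j\le\tau$ and $q\in Q$. If $q\in Q^i$, its vector is $\delta_t:=w_q-\gamma_{ij}$, so $\|\delta_t\|_\infty\le L$.

Fix $\Omega$ larger than the range of $\omega$ on bases. For $I\subseteq Q$, the function $\omega_I(B):=\omega(B)-\Omega|B\cap I|$ is injective on bases and satisfies~\eqref{eq:exchange}. For $Y\subseteq Q$, let $W_j(Y,I)$ minimize $\omega_I$ over the bases $B$ with
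\begin{align}
P\setminus P_j\subseteq B\subseteq P\cup Y\cup I.\label{eq:range}
\end{align}
Put $S_j(Y,I):=(W_j(Y,I)\cap Q)\setminus I$.

\begin{lemma}[Surviving exchanges]\label{lem:survive}\leavevmode
\begin{enumerate}
\item[(a)] For $q\in Q\setminus I$, the set $S_j(Y,I+q)$ is obtained from $S_j(Y,I)$ by deleting at most one element.
\item[(b)] Let $q\in S_j(Y,I)$, and let $B\subseteq P\cup I$ be a base. Some base $B'\subseteq B+q$ has $\omega(B')<\omega(B)$ and $w(B')-w(B)=\delta_{(j,q)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $W:=W_j(Y,I)$.

(a) Let $W':=W_j(Y,I+q)$, and suppose $u\in W'\setminus W$ with $u\ne q$. Take $v\in W\setminus W'$ from~\eqref{eq:exchange} for $\omega_I$. The base $W+u-v$ satisfies~\eqref{eq:range}, so it is worse than $W$. Hence $\omega_I(W'-u+v)<\omega_I(W')$. Since $u\ne q$, the same inequality holds for $\omega_{I+q}$, which contradicts the choice of $W'$. Thus $W'\setminus W\subseteq\{q\}$. If $q\in W$, then $W'=W$ and only $q$ is deleted. Otherwise the deleted elements lie in $W\setminus W'$, which has at most one element.

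(b) Apply~\eqref{eq:exchange} to $q\in W\setminus B$, obtaining $v\in B\setminus W\subseteq P_j\cup I$. The base $W-q+v$ satisfies~\eqref{eq:range}, so $\omega_I(W-q+v)>\omega_I(W)$. By the choice of $\Omega$, this forces $v\notin I$ and $\omega(W-q+v)>\omega(W)$. Hence $v\in P_j$, and $B':=B+q-v$ has $\omega(B')<\omega(B)$. Each agent's coordinate sum is fixed, so $v$ and $q$ belong to the same agent. Therefore $w_q-w_v=\delta_{(j,q)}$.
\end{proof}

A \emph{star} is a token set of the form $\{(j,q):q\in S_j(Y,\varnothing)\}$. For a family $T$ of tokens and $\xi\in\R^m$, define
\[
\Phi_T(\xi):=\sum_{t\in T}(2-\xi^\top\delta_t)^+,\qquad
\Xi:=\{\xi:\|\xi\|_1\le3H/L\},\qquad
\Theta:=\frac{r-3\kappa H}{\tau\ln(4H)}.
\]
On $\Xi$, each summand is at most $3H+2\le4H$. We may assume $\Theta>0$, since otherwise the proposition holds.

\begin{lemma}[A large star in every direction]\label{lem:star}
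For every $\xi\in\Xi$, some star $S$ has $\Phi_S(\xi)\ge\Theta$.
\end{lemma}
\begin{proof}
Fix an agent $i$ and a set $Y\subseteq Q^i$. Let $B$ minimize $\omega$ over the bases contained in $P\cup Y$. Then $Y\subseteq B$: otherwise~\eqref{eq:exchange}, applied to $Q$, $B$ and an element of $Y\setminus B$, would improve $Q$ or $B$. So $P\setminus B$ consists of $|Y|$ units of $P^i$.

Next, $W:=W_j(Y,\varnothing)$ contains no $u\in P_j\setminus B$. Otherwise~\eqref{eq:exchange} would give bases $W-u+v$ and $B+u-v$ that compete with $W$ and $B$ and have no larger total value. Hence $|S_j(Y,\varnothing)|=|P_j\setminus W|\ge|P_j\setminus B|$. For every $J\subseteq\{1,\dots,\tau\}$ it follows that
\[
\sum_{j\in J}|S_j(Y,\varnothing)|\ge|Y|-\sum_{j\notin J}|P_j\cap P^i|.
\]
Apply this with $Y=\{q\in Q^i:\xi^\top w_q\le y\}$ and $J=\{j:\xi^\top\gamma_{ij}+1\ge y\}$, and integrate over $y\in\R$. The right side integrates to $|P^i|+\xi^\top(w(P^i)-w(Q^i))$.

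In the $j$th term on the left, substitute $y=\xi^\top\gamma_{ij}+2-s$ with $s\ge1$. The set $Y$ becomes $Y_{js}\cap Q^i$, where $Y_{js}:=\{q\in Q:2-\xi^\top\delta_{(j,q)}\ge s\}$. Since $\omega$ is a sum over agents, $S_j(Y_{js},\varnothing)$ is the disjoint union of the sets $S_j(Y_{js}\cap Q^i,\varnothing)$. Also $Y_{js}$ is empty for $s>4H$. Summing over $i$ gives
\[
\sum_{j=1}^\tau\int_1^{4H}|S_j(Y_{js},\varnothing)|\,ds\ \ge\ r-\xi^\top(Ax^\circ-b')\ \ge\ r-3\kappa H .
\]
So $s\,|S_j(Y_{js},\varnothing)|\ge\Theta$ for some $j$ and $s$. Each token of this star contributes at least $s$ to $\Phi_S(\xi)$.
\end{proof}

Let $\Xi':=\Xi\cap(mL)^{-1}\Z^m$. Since $H\ge3^m$, we have $|\Xi'|\le(6mH+1)^m\le H^{3m}$.

\begin{lemma}[Certificate for the absence of zero sums]\label{lem:steinitz}
If no nonempty subfamily of $(\delta_t)_{t\in T}$ sums to zero, then $\Phi_T(\xi')\le3(m+2)H$ for some $\xi'\in\Xi'$.
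\end{lemma}
\begin{proof}
Let $J\subseteq T$ be nonempty with vector sum $\sigma$, and put $k:=\lceil\|\sigma\|_\infty/L\rceil\ge1$. Append $k$ copies of $-\sigma/k$. The Steinitz lemma \citep{gs1980} states that vectors in $\R^m$ of norm at most $L$ and sum zero can be ordered so that all partial sums have norm at most $mL$. We use it for the $\ell_\infty$ norm.

The appended vectors cut the cyclic sequence of partial sums into $k$ arcs. Two partial sums on one arc differ by a nonzero integer vector, so each arc contains at most $H$ of them. Thus $|J|\le kH\le H(\|\sigma\|_\infty/L+1)$.

Now let $\theta\in[0,1]^T$. Maximize $\sum_t\theta'_t$ over $\theta'\in[0,1]^T$ with $\sum_t\theta_t'\delta_t=\sum_t\theta_t\delta_t$. An optimal vertex has at most $m$ fractional entries. Applying the bound above to its entries equal to one, and using $m\le H$, we get
\[
\sum_t\theta_t-\frac HL\Big\|\sum_t\theta_t\delta_t\Big\|_\infty\le(m+2)H .
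\]
The left side is the minimum of $\sum_t\theta_t(1-\xi^\top\delta_t)$ over $\|\xi\|_1\le H/L$. By the minimax theorem, one such $\xi$ has $\sum_t(1-\xi^\top\delta_t)^+\le(m+2)H$. Round $3\xi$ toward zero to a point $\xi'\in\Xi'$. Then $|(\xi'-3\xi)^\top\delta_t|\le1$, so $2-\xi'^\top\delta_t\le3(1-\xi^\top\delta_t)$ for every $t$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:proximity}.}
\emph{(i) Few stars suffice.} The sets $\{\xi\in\Xi:\Phi_S(\xi)<\Theta\}$, one for each of the finitely many stars, are convex. By Lemma~\ref{lem:star} they have no common point. Helly's theorem gives at most $m+1$ stars with the same property. Their disjoint union $T$ satisfies $\Phi_T\ge\Theta$ throughout $\Xi$.

\emph{(ii) Selecting compatible tokens.} Start with $I=\varnothing$. A token $(j,q)$ from the star defined by $(j,Y)$ is \emph{live} while $q\in S_j(Y,I)$, and \emph{dead} afterwards. As long as a live token exists, select one by the rule in (iii) and add its $q$ to $I$. By Lemma~\ref{lem:survive}(a), at most $m+1$ tokens die in each round, including the selected one.

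Let $T'$ be the list of selected tokens. By Lemma~\ref{lem:survive}(b), any nonempty sublist can be carried out in order, starting from $P$. This lowers $\omega$ and changes $w$ by the sum of the token vectors. By~\eqref{eq:minimal}, that sum is nonzero, so Lemma~\ref{lem:steinitz} applies to $T'$.

\emph{(iii) The selection rule.} We use the potential method for biased positional games \citep{es1973,beck1982}. For $\xi\in\Xi'$, let $\psi_\xi(t):=(2-\xi^\top\delta_t)^+/(4H)\in[0,1]$, extended additively to sets. Define
\[
\mu_\xi:=2^{\psi_\xi(\text{dead})/(2m+2)-\psi_\xi(\text{selected})}.
\]
Select a live token $t$ that maximizes $\sum_\xi\mu_\xi\psi_\xi(t)$, and let $D$ be the set of tokens that then die. On $[0,1]$ we have $2^y\le1+y$ and $2^{-y}\le1-y/2$. So $\sum_\xi\mu_\xi$ increases by at most
\[
\sum_\xi\mu_\xi\Big(\frac{\psi_\xi(D)}{2m+2}-\frac{\psi_\xi(t)}2\Big)\le0,
\]
where the inequality uses $|D|\le m+1$ and the choice of $t$. Hence $\mu_\xi\le|\Xi'|\le H^{3m}$ at all times. At the end every token is dead, so
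\[
\Phi_T(\xi)\le(2m+2)\big(\Phi_{T'}(\xi)+12mH\log_2H\big)\qquad\text{for all }\xi\in\Xi'.
\]

\emph{(iv) Conclusion.} At the point $\xi'$ given by Lemma~\ref{lem:steinitz} for $T'$,
\[
\Theta\le\Phi_T(\xi')\le4m\,(9mH+12mH\log_2H)\le84\,m^2H\log_2H .
\]
Since $H\ge3$, we have $\ln(4H)\le2\log_2H$. Therefore $r\le3\kappa H+168\,\tau m^2H\log_2^2H$.\qed

\end{document}
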